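# The Computational Price of Outliers in Local Guarantees for State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC-PG algorithm of Agarwal, Henaff, Kakade and Sun (2020) explores in polynomial time with a misspecified state aggregation. Its error is local: only the classes that a comparator policy visits matter. Within each such class, however, the bound charges for the worst member, however rarely any policy meets it. We determine the cost of discarding such outliers, with transition error measured on aggregated next states.

Suppose there are $N$ classes, and every policy meets outliers in the comparator's classes with probability at most $\zeta$. Up to horizon factors, a loss of $O(N\zeta)$ is attainable in polynomial time. Our main result is that $N^{1-\eta}\zeta$ is not attainable for any $\eta>0$, unless $k$-Clique has a randomized fixed-parameter algorithm. The barrier is computational, since polynomially many samples suffice for $O(\sqrt N\zeta)$. It is also specific to local guarantees: when outliers are counted in all classes, $O(\sqrt N\zeta)$ is attainable in polynomial time.

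## 1 Introduction

A state aggregation is rarely accurate everywhere, so it matters where a learning algorithm needs it to be accurate. Agarwal et al. (2020, Section 4.2) showed that PC-PG competes with any policy $\pi^\star$ up to a loss of

$$\epsilon+\frac{2}{(1-\gamma)^3}\,\mathbb E_{s\sim d^{\pi^\star}}\max_a\epsilon_{\rm misspec}(\phi(s,a)). \tag{1}$$

Here $\epsilon_{\rm misspec}(z)$ is the largest disagreement in rewards or transitions between two members of class $z$. Classes away from the comparator may be arbitrarily wrong.

The bound averages across classes but takes a maximum within each one. A single atypical state in each class makes it vacuous, even if no policy can reach those states with noticeable probability. Other analyses tolerate rare errors, but they need errors to be rare in every class, so they give up locality.

This work asks how far (1) can be strengthened toward rare errors while keeping both locality and polynomial running time.

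| Result | Classes that must be accurate | Factor on outlier mass | Polynomial time |
|---|---|---|---|
| PC-PG (Agarwal et al., 2020) | comparator's | no outliers allowed | yes |
| LSVI-UCB (Agarwal et al., 2023) | all | $N$ | yes |
| OLIVE (Jiang et al., 2017) | all | $\sqrt N$ | no |
| Theorem 1 | comparator's | $N$ | yes |
| **Theorem 2 (conditional lower bound)** | **comparator's** | **$N^{1-\eta}$ is impossible** | **yes** |
| Theorem 3 | comparator's | $\sqrt N$ | no |
| Theorem 4 | all | $\sqrt N$ | yes |

*Table 1: Guarantees with $N$ classes and polynomially many samples. Earlier results are specialized to aggregation. Horizon and logarithmic factors are omitted.*

### 1.1 Our Contributions

**A tight limit for efficient algorithms.** Our main result is a lower bound that matches a simple algorithm.

**Theorem (informal).** *A polynomial-time learner can keep a local guarantee when outliers have probability well below $1/N$. Under a standard hardness assumption, it cannot when they have probability $N^{-1+\eta}$. This holds with two actions and with exact, known aggregated dynamics.*

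**A gap between samples and time.** Without a limit on computation, polynomially many samples tolerate outlier probability up to order $N^{-1/2}$. The learner is not told which classes are accurate.

**Locality causes the gap.** If errors are rare in every class, a policy cover reaches the same $N^{-1/2}$ tolerance in polynomial time.

### 1.2 Related Work

We discuss misspecification, then computational barriers, then the sources of our techniques.

Dong et al. (2019) and Russo (2020) study aggregation under sup-norm errors. Zanette et al. (2021) improve the sample complexity of PC-PG under transfer error. Agarwal et al. (2023) and Li and Yang (2023) allow errors that are small on average under every policy. The robust version of OLIVE (Jiang et al., 2017) pays the square root of the Bellman rank. These average-case conditions all constrain regions that the comparator never visits. Du et al. (2020) prove a statistical $\sqrt d$ barrier for linear features. Appel and Kosoy (2025) learn with partially specified models, and Kosoy and Pathak (2026) study computation in the corresponding bandit problem.

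Kane et al. (2022) prove a computational–statistical gap for linear value functions, and Rohatgi and Foster (2025) prove computational barriers for Block MDPs with an unknown decoder. Dann et al. (2018) show that OLIVE is NP-hard to run even in tabular MDPs. Our lower bound applies to all algorithms, uses a known aggregation, and concerns the approximation factor. We know of no earlier result of this kind.

The reduction uses standard polynomial fingerprints. Its use of hashing to create a gap is close in spirit to Marx (2013) and to the disperser reductions of Umans (1999). Algorithm 1 adapts Delayed Q-learning (Strehl et al., 2006). Our penalized values resemble those of Givan et al. (2000), and our thresholded loss is related to that of Amortila et al. (2024). Lemma 10 resembles the $\sqrt n$ sketches of Badanidiyuru et al. (2012).

## 2 Setting

Consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma,s_0)$ with rewards in $[0,1]$, and let $H=1/(1-\gamma)$. The learner draws rollouts from $s_0$. A policy $\pi$, which may depend on the history, has value $V^\pi$ at $s_0$ and normalized discounted occupancy $d^\pi$.

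The learner knows a map $\psi:\mathcal S\to\mathcal X$. The *class* of $(s,a)$ is $\phi(s,a)=(\psi(s),a)\in\mathcal Z=\mathcal X\times\mathcal A$, and $N=|\mathcal Z|$.

The *outcome* of a step is $(b,\psi(s'))\in\mathcal O=\{0,1\}\times\mathcal X$, where $b$ is an independent Bernoulli variable with mean $r(s,a)$. Write $p(s,a)$ for its law. Transitions are therefore compared after aggregation, as in Li et al. (2006). The error in (1) compares unaggregated next states, which can only make it larger.

**Definition 1 (Outlier mass).** A *model* $w=(\bar p,\tau)$ gives each class a law $\bar p_z\in\Delta(\mathcal O)$ and a tolerance $\tau(z)\in[0,2]$. Its outlier mass is

$$\zeta(w)=\sup_\pi\ \mathbb E_{(s,a)\sim d^\pi}\Big[\big(\|p(s,a)-\bar p_{\phi(s,a)}\|_1-\tau(\phi(s,a))\big)_+\Big].$$

**Definition 2 (Price).** An algorithm has *price* $\alpha(N)$ if it uses $\mathrm{poly}(N,H,1/\epsilon,\log(1/\delta))$ samples and, with probability at least $1-\delta$, returns $\hat\pi$ such that

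$$V^{\hat\pi}\ge V^{\pi^\star}-\epsilon-\mathrm{poly}(H)\Big(\mathbb E_{d^{\pi^\star}}[\tau\circ\phi]+\alpha(N)\,\zeta(w)\Big)\quad\text{for all }\pi^\star\text{ and }w. \tag{2}$$

It is *efficient* if both it and $\hat\pi$ run in time polynomial in the same parameters and the length of a state's encoding.

Three choices of tolerance show what (2) contains.

- Copy $\bar p_z$ from any member of $z$ and set $\tau=\min(2,3\epsilon_{\rm misspec})$. Then $\zeta(w)=0$, which recovers a bound of the form (1).
- Set $\tau=0$ on the comparator's classes and $\tau=2$ elsewhere. Then only the average error in the comparator's classes is charged.
- Set $\tau\equiv0$. This is the global average-case condition.

**Notation.** The *flow* of $\pi$ is the law $F^\pi(z,o)$ of a class and its outcome under $d^\pi$. Its marginal is $d^\pi(z)$ and its conditional is $p^\pi_z$. One rollout, stopped with probability $1-\gamma$ per step, gives one sample from it. For a flow $F$ with marginal $d$, define

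$$\ell_z(w,F)=\big(\|F(z,\cdot)-d(z)\bar p_z\|_1-\tau(z)d(z)\big)_+,\qquad \ell=\sum_z\ell_z\le2.$$

For $f\in[0,H]^{\mathcal Z}$, let $\pi_f$ be a greedy policy and $v_f=\max_af(\psi(s_0),a)$. Define

$$g_f(b,x)=b+\gamma\max_af(x,a),\qquad \Delta_f(z,F)=\sum_oF(z,o)\big(f(z)-g_f(o)\big).$$

For a model $w$, let $f^w$ be the fixed point of the contraction $f\mapsto\big((\bar p_z\cdot g_f-3H\tau(z))_+\big)_z$. Abbreviate $\pi^w=\pi_{f^w}$, $v^w=v_{f^w}$ and $F^w=F^{\pi^w}$.

## 3 The Algorithms

Each algorithm takes a guess $\xi\in(0,1]$ of the outlier mass. To *estimate* a flow means to draw enough rollouts that $\|\hat F-F^\pi\|_1\le\xi/4$ with high probability.

We run each algorithm for $\xi=1,\frac12,\frac14,\dots$, down to the first value below $\epsilon/(10^3NH^3)$. We evaluate every output policy to accuracy $\epsilon/4$ and return the best.

**Algorithm 1 (Value lowering).**
1. Set $f\equiv H$.
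2. Estimate the flow $\hat F$ of $\pi_f$.
3. If some class has $\Delta_f(z,\hat F)>3H\xi$, lower $f(z)$ by $H\xi$ and return to step 2. Otherwise output $\pi_f$.

**Algorithm 2 (Random elimination).** Fix a finite grid $W$ of models with the following property. Every model $w$ has some $w^\circ\in W$ with $\tau^\circ\le\tau$ and $\|\bar p_z-\bar p^\circ_z\|_1+\tau(z)-\tau^\circ(z)\le\xi/2$ for all $z$. Rounding gives $\log|W|=O(N|\mathcal O|\log(|\mathcal O|/\xi))$. Let $\kappa=(3\xi/N)^3/48$. For each multiple $v$ of $\xi$ in $[0,H]$:
1. Start with the models $w\in W$ that have $v^w\ge v$.
2. Draw a surviving model $w'$ uniformly, output $\pi^{w'}$, and estimate its flow $\hat F$.
3. Delete every $w$ with $\ell(w,\hat F)>2\xi$.
4. Repeat steps 2–3 for $\lceil16\kappa^{-2}\ln(|W|/\delta)\rceil$ rounds, or until no model survives.

**Algorithm 3 (Cover and correct).** A kernel $\mu\in\Delta(\mathcal O)^{\mathcal Z}$ is both a tabular MDP on $\mathcal X$ and a model with $\tau\equiv0$. Start from any $\mu$.
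1. Compute the policy cover $\Pi(\mu)$ of Lemma 10 and estimate the flow of each member.
2. If every estimate has $\ell(\mu,\hat F)\le3\xi$, output an optimal policy of $\mu$.
3. Otherwise, take a projected subgradient step of size $\xi/|\mathcal O|$ on a violating loss $\ell(\cdot,\hat F)$ and return to step 1. Allow at most $2N|\mathcal O|/\xi^2$ such steps.

## 4 Theory and Examples

### 4.1 An Efficient Local Guarantee

**Theorem 1.** *Algorithm 1 is efficient and has price $N$, with horizon factor $O(H^2)$.*

The proof is in Appendix B. Taking $\zeta(w)=0$ shows that comparing transitions after aggregation is, by itself, no obstacle to an efficient local guarantee.

### 4.2 The Linear Price Is Optimal

We assume that no randomized algorithm decides whether an $n$-vertex graph has a $k$-clique in time $f(k)\,n^{O(1)}$. This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006).

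**Theorem 2 (Main result).** *Under this assumption, for every $\eta>0$, no efficient algorithm has price $N^{1-\eta}$. This remains true under all of the following restrictions:*

- *there are two actions;*
- *the law of $\psi(s')$ depends only on $\phi(s,a)$;*
- *the algorithm is given the code of the MDP;*
- *(2) is required only when $\tau$ vanishes for every action at every state that $\pi^\star$ visits.*

**Intuition.** Suppose each terminal class may withhold its reward, but only with probability about $1/N$ under any policy. A policy that ends in few classes is barely affected. A policy that spreads over all classes can lose everything. We build a game in which concentrating the output requires a clique. We then repeat the game, so that a single trajectory reveals whether play is concentrated.

**Parameters.** Fix $k\ge2$ and $\theta\le1/10$ with $1/\theta$ an integer. Let $G$ be a simple graph whose number of vertices $n$ is a power of two. Set

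$$J=\tbinom k2,\quad D=4\log_2n,\quad K=D^J,\quad M=K^{1/\theta},$$

$$\beta=\frac{\theta}{20J},\quad T=\lfloor8^{-1/\beta}M\rfloor,\quad m=\Big\lceil\frac{\log n}{\log K}\Big\rceil .$$

Choose a prime $q$ between $40kJTD/\theta$ and twice that number. For fixed $k$ and $\theta$, all these quantities are polylogarithmic in $n$.

Identify each vertex with the polynomial over $\mathbb F_q$ whose coefficients are its binary digits. Draw once a uniformly random table $h:([M]\times[n]^2)\times[D]\to[M]$.

**The game.**
1. *Commit.* For $i=1,\dots,k$, the player names a vertex $u_i$. Nature then draws $\sigma_i\in\mathbb F_q$ uniformly. The fingerprint $(\sigma_i,u_i(\sigma_i))$ is stored.
2. *Open.* Set $y=1$. For each pair $i<i'$ in turn, the player names vertices $(u,u')$. The game aborts unless they form an edge and match fingerprints $i$ and $i'$ respectively. Nature draws $c\in[D]$ uniformly and replaces $y$ by $h((y,u,u'),c)$.
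3. *Output* $y$.

**The MDP.** An episode has $m$ stages. In each stage the game is played in rounds $t=1,2,\dots$. After round $t$ the stage ends with probability $1/(T-t+1)$, and that round's output becomes the stage's *record*. A record is a *repeat* if the same output occurred earlier in its stage.

After stage $m$, the agent enters a terminal state. It earns reward $1$ there if at least $\theta m$ records are repeats. All other rewards are zero. Terminal states and aborted games lead to an absorbing sink.

Vertices are typed one bit per step, so there are two actions. A terminal state or the sink is reached within $L=mT(k+2J)\log_2n$ steps. Set $\gamma=1-1/(2L)$.

Apart from the sink, the state is the full history. The aggregation $\psi$ keeps the records, the counters, the current fingerprints, the current $y$ and the partly typed vertices. It forgets which records were repeats.

**Proposition 5.** *For $n\ge n_0(k,\theta)$, this MDP has $N\le n^{1/\theta+3}$ and satisfies the following.*

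1. *If $G$ has a $k$-clique, there are $\pi^\star$ and $w$ with $V^{\pi^\star}\ge0.4$ and $\zeta(w)\le n^{3-1/\theta}$. The tolerance vanishes at every state that $\pi^\star$ visits.*
2. *Otherwise, with probability at least $1-1/n$ over $h$, every policy has value at most $0.1$.*

Appendix A proves the proposition and derives Theorem 2.

### 4.3 Dropping Efficiency or Locality

**Theorem 3 (Unlimited computation).** *Algorithm 2 has price $\sqrt N$, with horizon factor $O(H^2)$.*

**Theorem 4 (Global error).** *Algorithm 3 is efficient. It satisfies (2) for all models with $\tau\equiv0$, with $\alpha(N)=\sqrt N$ and horizon factor $O(H^3)$.*

The proofs are in Appendices C and D.

**Remark (Comparison with OLIVE).** The analysis of OLIVE relies on one set of dynamics that explains every policy's data. Here a class away from the comparator may behave differently under each policy. Appendix C replaces that common reference by an inequality among three candidate models.

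**Remark (Higher moments).** Let $e$ be the error $\|p(s,a)-\bar p_{\phi(s,a)}\|_1$ on the comparator's classes, and zero elsewhere. Suppose $\mathbb E_{d^\pi}e^j\le\sigma^j$ for all $\pi$, where $j\ge1$. Use tolerance $t=\alpha^{1/j}\sigma$ on those classes. Since $(e-t)_+\le e^j/t^{j-1}$, price $\alpha$ gives a loss of order $\alpha^{1/j}\sigma$.

In our example $e\in\{0,2\}$, so one can take $\sigma=2\zeta(w)^{1/j}$. The best factor in polynomial time is therefore $N^{1/j-o(1)}$, whereas $N^{1/(2j)}$ is statistically attainable.

## 5 Discussion

The maximum within classes in the PC-PG bound can be relaxed, and the exponent of the price for doing so efficiently is exactly one. Giving up either locality or efficiency lowers that exponent to at most one half.

Our hard instance stores its history in the state. Theorem 2 therefore concerns errors measured on aggregated next states. The upper bounds also apply to the finer transition error in (1), but we leave open whether the lower bound does. The upper bounds treat state aggregation only, while PC-PG allows general state–action aggregation. We have not optimized their sample complexity.

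## A Analysis of the Hard Instance (Theorem 2)

Take $n$ large enough that $M\le n$ and $T\ge4M/K$. The second condition eventually holds because $K\to\infty$ while $\beta$ is fixed.

For $Y\subseteq[M]$, call an input $\iota\in[M]\times[n]^2$ *$Y$-heavy* if $h(\iota,c)\in Y$ for at least $\beta D$ values of $c$. Call $h$ *good* if every $Y$ with $|Y|\le T$ has fewer than $T$ heavy inputs.

**Lemma 6.** *The table $h$ is good with probability at least $1-1/n$.*

*Proof.* It suffices to consider $|Y|=T$. Distinct inputs are $Y$-heavy independently, each with probability at most

$$2^D(T/M)^{\beta D}\le4^{-D}=n^{-8}.$$

A union bound over $Y$ and over sets of $T$ inputs bounds the failure probability by $M^T(Mn^2)^Tn^{-8T}\le1/n$. ∎

**Lemma 7 (Concentration requires a clique).**

1. *If $G$ has a $k$-clique, some strategy never aborts and always outputs an element of a fixed set $Y^\star$ with $|Y^\star|\le K$.*
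2. *Suppose $G$ has no $k$-clique and $h$ is good. For every strategy and every $Y$ with $|Y|\le T$, the game outputs an element of $Y$ with probability at most $\theta/10$.*

*Proof.* For part 1, commit to a fixed clique and open its edges. The output depends only on the $J$ draws from $[D]$, so it takes at most $D^J=K$ values.

For part 2, set $Y_J=Y$. For $j=J,\dots,1$, let $I_j$ be the set of $Y_j$-heavy inputs, and let $Y_{j-1}$ be the set of their first coordinates. Since $h$ is good, induction gives $|Y_{j-1}|\le|I_j|<T$. Let $U$ be the set of vertices that appear in some $I_j$. Then $|U|\le2JT$, and $U$ is fixed before play begins.

Let $\iota_j$ be the input to $h$ at opening $j$, and let $y_j$ be the result. Consider two events.

- $E_1$: for some $j$, we have $\iota_j\notin I_j$ but $y_j\in Y_j$. The seed $c$ is drawn after $\iota_j$ is chosen, so $\Pr(E_1)\le J\beta=\theta/20$.
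- $E_2$: for some $i$, a vertex $u\in U\setminus\{u_i\}$ has $u(\sigma_i)=u_i(\sigma_i)$. The point $\sigma_i$ is drawn after $u_i$ is chosen, and $u-u_i$ has fewer than $D$ roots. Hence $\Pr(E_2)\le k\cdot2JT\cdot D/q\le\theta/20$.

Suppose the output lies in $Y$ and neither event occurs. Since $E_1$ fails, $y_j\in Y_j$ implies $\iota_j\in I_j$, and hence $y_{j-1}\in Y_{j-1}$. By backward induction, every opened vertex lies in $U$.

The game did not abort, so each opened vertex matches its fingerprint. Since $E_2$ fails, it equals the committed vertex. Thus $u_1,\dots,u_k$ are pairwise adjacent, a contradiction. ∎

**Proof of Proposition 5.**

*Size.* We have $n^{1/\theta}\le M^m\le Mn^{1/\theta}$. There are at most $2M^m$ record lists and $2n^2$ partly typed strings. The other components of $\psi$ take polylogarithmically many values. Hence $N\le n^{1/\theta+3}$ for large $n$. Every update of $\psi$ uses only $\psi(s)$, the action and fresh randomness, so the aggregated dynamics are exact.

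*Part 1.* Let $\pi^\star$ play the strategy of Lemma 7 in every round. Let $\bar p$ have the exact aggregated dynamics, reward $1$ in terminal classes, and reward $0$ elsewhere. Set $\tau=2$ on terminal classes that have a record outside $Y^\star$, and $\tau=0$ on all other classes. Then $\tau$ vanishes wherever $\pi^\star$ goes.

The error exceeds the tolerance only at terminal states whose records all lie in $Y^\star$ and include fewer than $\theta m$ repeats. Let $B$ be the event of reaching such a state. We bound $\Pr(B)$ under an arbitrary policy.

Condition on the history at the start of a stage. Generate the outputs that the policy would produce if the stage did not end early, continuing until round $T$ or an abort. Independently draw the stopping round, which is uniform on $[T]$. This reproduces the law of the stage.

At most $K$ rounds contain the first occurrence of an element of $Y^\star$. So the record is a non-repeat in $Y^\star$ with conditional probability at most

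$$K/T\le K^2/(4M)=M^{2\theta-1}/4.$$

On $B$, this happens in more than $(1-\theta)m$ stages. A union bound over the set of those stages gives

$$\Pr(B)\le2^m\big(M^{2\theta-1}/4\big)^{(1-\theta)m}\le M^{-(1-3\theta)m}\le n^{3-1/\theta}.$$

An episode visits at most one terminal state, and the error there is at most $2$. Since $2(1-\gamma)\le1$, we get $\zeta(w)\le n^{3-1/\theta}$.

The policy $\pi^\star$ is rewarded unless $B$ occurs, and $\gamma^L\ge1/2$. Therefore $V^{\pi^\star}\ge0.4$.

*Part 2.* Suppose $h$ is good. Before any round, the earlier outputs of that stage form a set of size less than $T$. By Lemma 7, the round repeats one of them with conditional probability at most $\theta/10$.

A stage reaches round $t$ with probability at most $(T-t+1)/T$, and its stopping coin is independent of play. Its record is therefore a repeat with probability at most

$$\sum_{t=1}^T\frac{T-t+1}{T}\cdot\frac{\theta}{10}\cdot\frac1{T-t+1}=\frac\theta{10}.$$

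By Markov's inequality, at least $\theta m$ records are repeats with probability at most $0.1$. Lemma 6 completes the proof. ∎

**Proof of Theorem 2.** Suppose an efficient algorithm has price $N^{1-\eta}$, where we may assume $\eta<1$. Fix $\theta\le\eta/10$ with $1/\theta$ an integer. Given $(G,k)$, pad $G$ with isolated vertices so that $n$ is a power of two. Build the MDP and run the algorithm with $\epsilon=0.05$ and $\delta=0.1$.

If $G$ has a $k$-clique, Proposition 5 gives

$$N^{1-\eta}\zeta(w)\le n^{(1/\theta+3)(1-\eta)+3-1/\theta}\le n^{6-\eta/\theta}\le1/n.$$

Since $H=2L$ is polylogarithmic in $n$, the last term of (2) is below $0.05$ once $n\ge n_1(k)$. The returned policy then has value at least $0.3$ with probability at least $0.9$.

If $G$ has no $k$-clique, every policy has value at most $0.1$ with probability at least $1-1/n$. A constant number of rollouts distinguishes the two cases with probability at least $2/3$.

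Increase $n_1(k)$ so that, for $n\ge n_1(k)$, the table, the horizon, the state length and the time per simulated step are all at most $n^4$. The whole procedure then takes time $n^{O(1/\theta)}$, with an exponent independent of $k$. Graphs with $n<n_1(k)$ are solved by brute force. This decides $k$-Clique in time $f(k)\,n^{O(1)}$. ∎

## B Analysis of Value Lowering (Theorem 1)

We first set conventions for all three upper bounds. The right side of (2) is not random, so it suffices to treat one pair $(\pi^\star,w)$ that nearly maximizes it. The bounds are trivial if $\zeta(w)>1/2$. Otherwise consider the run with the smallest $\xi\ge2\zeta(w)$. Either $\xi\le4\zeta(w)$ or $\xi\le\epsilon/(10^3NH^3)$.

Each flow estimate needs $O((N|\mathcal O|+\log(1/\delta'))/\xi^2)$ rollouts for failure probability $\delta'$. There are polynomially many estimates, so a union bound lets us assume that all are accurate.

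By Jensen's inequality, and because $\ell$ is $4$-Lipschitz in the flow, every model $w'$ satisfies

$$\ell(w',F^\pi)\le\zeta(w'),\qquad|\ell(w',\hat F)-\ell(w',F^\pi)|\le\xi. \tag{3}$$

Telescoping along a trajectory gives

$$v_f-V^\pi\ge H\sum_z\Delta_f(z,F^\pi),\quad\text{with equality for }\pi=\pi_f. \tag{4}$$

**Lemma 8.** *For every model $w$ and all policies $\pi^\star,\pi$:*

1. $v^w\ge V^{\pi^\star}-H^2\big(4\,\mathbb E_{d^{\pi^\star}}[\tau\circ\phi]+\zeta(w)\big)$.
2. $\Delta_{f^w}(z,F^\pi)\le H\,d^\pi(z)\big(\|p^\pi_z-\bar p_z\|_1-3\tau(z)\big)_+\le H\ell_z(w,F^\pi)$.

*Proof.* Write $g=g_{f^w}$, which takes values in $[0,H]$. By definition,

$$f^w(z)-p^\pi_z\cdot g\ge(\bar p_z-p^\pi_z)\cdot g-3H\tau(z).$$

Either equality holds, or $f^w(z)=0$ and the left side is nonpositive. This proves part 2.

For part 1, take $\pi=\pi^\star$, average the display over $d^{\pi^\star}$, and apply (4). Then use the following consequence of (3):

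$$\sum_zd^{\pi^\star}(z)\|p_z^{\pi^\star}-\bar p_z\|_1\le\mathbb E_{d^{\pi^\star}}[\tau\circ\phi]+\zeta(w).\qquad∎$$

**Proof of Theorem 1.** Since $\Delta_f(z,\hat F)\le f(z)$, the entries of $f$ stay nonnegative. There are therefore at most $N/\xi$ updates.

We claim that $f\ge f^w$ throughout. If this holds before an update at $z$, then $g_f\ge g_{f^w}$. Lemma 8 and (3) give

$$3H\xi<\Delta_f(z,\hat F)\le f(z)-f^w(z)+\Delta_{f^w}(z,\hat F)\le f(z)-f^w(z)+2H\xi.$$

Lowering $f(z)$ by $H\xi$ thus preserves the claim.

At termination, (4) gives

$$v^w-V^{\pi_f}\le v_f-V^{\pi_f}\le H^2(3N+1)\xi.$$

Part 1 of Lemma 8 finishes the proof. ∎

## C Analysis of Random Elimination (Theorem 3)

For a model $w$, define its error under its own policy by

$$c_z(w)=d^{\pi^w}(z)\big(\|p^{\pi^w}_z-\bar p_z\|_1-3\tau(z)\big)_+\in[0,2].$$

By (4) and Lemma 8, $V^{\pi^w}\ge v^w-H^2\sum_zc_z(w)$. The next lemma says that models which fail on their own data must often refute one another.

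**Lemma 9.** *Let $\lambda=3\xi$, and let $w,w'$ be independent draws from one distribution on $W$. If $\Pr\big(\ell(w,F^{w'})>\lambda\big)\le\kappa$, then $\mathbb E\sum_zc_z(w)\le18\sqrt N\lambda$.*

*Proof.* Fix a class $z$. We first show that any three models satisfy

$$\min_ic_z(w_i)\le\sum_{i\ne j}\ell_z(w_j,F^{w_i}). \tag{5}$$

Write $\bar p_i,\tau_i$ for the parameters of $w_i$ at $z$. Write $d_i,p_i$ for the marginal and conditional of $F^{w_i}$ at $z$. If some $d_i=0$, then (5) is trivial. Otherwise relabel so that $\tau_2$ is smallest and $d_3\ge d_1$. The triangle inequality gives

$$\|p_1-\bar p_1\|_1-3\tau_1\le(\|p_1-\bar p_2\|_1-\tau_2)+(\|p_3-\bar p_2\|_1-\tau_2)+(\|p_3-\bar p_1\|_1-\tau_1).$$

Take positive parts, multiply by $d_1$, and use $d_1\le d_3$ in the last two terms. This proves (5).

Now draw the three models independently. Let $\chi(t)=\Pr(c_z(w)>t)$ and $\Lambda_z=\mathbb E\,\ell_z(w,F^{w'})$. Multiply (5) by the indicator that all three $c_z(w_i)$ exceed $t$. In each of the six terms on the right, keep only the indicator for the model that does not appear in that term. Taking expectations gives

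$$t\,\chi(t)^3\le6\Lambda_z\,\chi(t),\qquad\text{so}\qquad\chi(t)\le\sqrt{6\Lambda_z/t}.$$

If all three values exceed $6\lambda$, then one of the six losses exceeds $\lambda$. Hence $\chi(6\lambda)\le(6\kappa)^{1/3}=\lambda/(2N)$. Integrating $\chi$ separately below and above $6\lambda$ gives

$$\mathbb E\,c_z(w)\le12\sqrt{\lambda\Lambda_z}+\lambda/N.$$

Finally, $\sum_z\Lambda_z\le\lambda+2\kappa\le2\lambda$. By Cauchy–Schwarz, the sum over $z$ is at most $12\sqrt{2N}\lambda+\lambda\le18\sqrt N\lambda$. ∎

**Proof of Theorem 3.** Return to the fixed model $w$ of Appendix B. Its grid point $w^\circ$ has $\tau^\circ\le\tau$ and $\zeta(w^\circ)\le\xi$. Consider the level $v\in(v^{w^\circ}-\xi,\,v^{w^\circ}]$. By (3), $w^\circ$ is never deleted. Also by (3), drawing $w'$ deletes every model whose loss on $F^{w'}$ exceeds $\lambda$.

Call a draw $w'$ *successful* if $\sum_zc_z(w')\le36\sqrt N\lambda$. Call it *informative* if at least a $\kappa/2$ fraction of the survivors have loss above $\lambda$ on $F^{w'}$.

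Consider the uniform distribution on the survivors. If it meets the hypothesis of Lemma 9, Markov's inequality shows that the draw is successful with probability at least $1/2$. If it does not, the expected fraction with loss above $\lambda$ exceeds $\kappa$. The draw is then informative with probability at least $\kappa/2$.

At most $(2/\kappa)\ln|W|$ draws can be informative, because $w^\circ$ survives. By a Chernoff bound, more than that many draws are successful or informative, with probability at least $1-\delta$. Some draw is therefore successful, and its policy has value at least

$$v^{w^\circ}-\xi-108H^2\sqrt N\xi.$$

Apply part 1 of Lemma 8 to $w^\circ$ and rescale $\delta$. ∎

## D Analysis of Cover and Correct (Theorem 4)

In this section, policies are maps $\mathcal X\to\mathcal A$. Write $d^\pi_\mu$ and $V^\pi_\mu$ for occupancy and value in the tabular MDP $\mu$ started at $\psi(s_0)$.

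**Lemma 10 (Policy cover).** *Given $\mu$, one can compute in polynomial time a set $\Pi(\mu)$ of at most $N+2\sqrt N$ policies such that, for all $y\in\mathbb R_{\ge0}^{\mathcal Z}$,*

$$\max_\pi\langle d^\pi_\mu,y\rangle\le3\sqrt N\max_{\pi\in\Pi(\mu)}\langle d^\pi_\mu,y\rangle.$$

*Proof.* Let $\bar d(z)=\max_\pi d^\pi_\mu(z)$, and ignore classes with $\bar d(z)=0$. Include one maximizing policy for each class.

Next set $\rho=0$, and let $U=\{z:\rho(z)<\bar d(z)\}$. While some $\pi$ has $\sum_{z\in U}d^\pi_\mu(z)/\bar d(z)>\sqrt N$, include it, add $d^\pi_\mu$ to $\rho$, and update $U$. Each search is a tabular planning problem. Each addition raises $\sum_z\min(\rho(z)/\bar d(z),2)$ by more than $\sqrt N$, so there are at most $2\sqrt N$ additions.

Let $a=\max_{\pi\in\Pi(\mu)}\langle d^\pi_\mu,y\rangle$, and fix any $\pi$. Outside the final set $U$ we have $d^\pi_\mu\le\bar d\le\rho$. Those classes contribute at most $\langle\rho,y\rangle\le2\sqrt Na$.

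Every class has $\bar d(z)y(z)\le a$. By the stopping condition, the classes in $U$ contribute at most $\sqrt Na$. ∎

**Proof of Theorem 4.** Let $w=(\bar p,0)$. The loss $\ell(\cdot,\hat F)$ is convex, and its subgradients have squared Euclidean norm at most $|\mathcal O|$. At each update, (3) gives $\ell(\mu,\hat F)-\ell(\bar p,\hat F)>\xi$. The update therefore lowers $\|\mu-\bar p\|_2^2$ by at least $\xi^2/|\mathcal O|$. This quantity starts at no more than $2N$, so the algorithm reaches an output within its allowed number of steps.

We use the standard simulation inequalities. For kernels $\mu,\mu'$, let $y(z)=\|\mu_z-\mu'_z\|_1$. Then

$$\|d^\pi_\mu-d^\pi_{\mu'}\|_1\le H\langle d^\pi_\mu,y\rangle,\qquad|V^\pi_\mu-V^\pi_{\mu'}|\le H^2\langle d^\pi_\mu,y\rangle. \tag{6}$$

By flow conservation, the true class occupancy and value of $\pi$ equal those in the tabular MDP with kernel $p^\pi$. So (6) also compares the true MDP with any kernel.

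Take the final $\mu$, and let $y(z)=\|\mu_z-\bar p_z\|_1\le2$. For $\pi\in\Pi(\mu)$, we have $\ell(\mu,F^\pi)\le4\xi$ and $\ell(\bar p,F^\pi)\le\xi$. Thus $\langle d^\pi,y\rangle\le5\xi$, and (6) gives $\|d^\pi-d^\pi_\mu\|_1\le4H\xi$. Hence $\langle d^\pi_\mu,y\rangle\le13H\xi$.

Lemma 10 and (6) now give $|V^\pi_\mu-V^\pi_{\bar p}|\le39H^3\sqrt N\xi$ for every $\pi$. The output $\hat\pi$ is optimal for $\mu$, and $v^w$ is the optimal value of $\bar p$. Therefore

$$V^{\hat\pi}\ge V^{\hat\pi}_{\bar p}-H^2\xi\ge v^w-79H^3\sqrt N\xi.$$

Part 1 of Lemma 8 completes the proof. ∎
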